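# Optimal convergence rates for path-aware optimization with inertial robots

Claude

*Autonomous unpublished manuscript*

**Keywords:** Global optimization; Mobile robots; Higher-order dynamics; Convergence analysis; Lower bounds

## Abstract

Consider a robot that searches for the global maxima of an unknown function with a known Lipschitz bound. The search space is a connected finite union of convex bodies in $\mathbb R^n$. The robot takes a noise-free sample every $\tau$ time units and controls the $r$-th derivative of its position, subject to a bound. Earlier convergence rates for this problem assume $r=1$. This paper gives a method that approaches all global maxima for every $r$, with a non-asymptotic rate in the accuracy $\varepsilon$, the period $\tau$ and the near-optimality dimension $d$. For $n\ge2$ and $d>1/r$, the rate is minimax optimal up to constants, except at $d=n-1+1/r<n$, where a gap of $\log^3(1/\varepsilon)$ remains. In particular, for $\tau\le\varepsilon$ and outside this exception, the optimal search time has order $\varepsilon^{-\min\{d-1/r,\,n-1\}}$. When the Lipschitz bound has slack and the robot may leave the search space, a variant certifies accuracy $\varepsilon$ within a factor $O(\log(1/\varepsilon))$ of the time needed by a robot that knows the function. For $n,r\ge2$ and sufficiently fast sampling, this factor is unavoidable.

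## 1. Introduction

Consider a mobile robot that has to locate the highest values of a physical quantity, and can measure this quantity only at its own position. Sântejudean et al. [1] call this *path-aware global optimization*. Their main theorem concerns FTW, a method that steers towards the largest value of an upper bound on the objective. It gives an asymptotic rate of $O(\varepsilon^{-m})$ steps for accuracy $\varepsilon$, where $m$ is defined through the behavior of FTW and is bounded by the near-optimality dimension $d$. The analysis assumes that every point of a fixed ball around the robot is reachable in one step, which excludes inertia. Travel between regions is absorbed in the constant, and no lower bound is given.

The objectives here are (i) to obtain a rate that covers inertia and counts every step of the trajectory; (ii) to show that this rate is optimal; and (iii) to determine the cost of not knowing the objective in advance.

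The robot has dynamics $x^{(r)}=u$ with $\|u\|\le1$, and sampling period $\tau$. The case $r=1$ is the setting of [1], and $r=2$ describes bounded acceleration. Define the critical dimension $d_c:=n-1+1/r$ and

$$
\Psi(\varepsilon,\tau):=\begin{cases}\varepsilon^{-d}+\tau^{-1}\varepsilon^{1/r-d}, & d\le d_c,\\[2pt] \varepsilon^{-d}+\tau^{-\theta}\varepsilon^{\theta-n}+\tau^{-1}\varepsilon^{1-n}, & d>d_c,\end{cases}\qquad \theta:=\frac{r(n-d)}{r-1}. \tag{1}
$$

The second case occurs only for $r\ge2$, and then $0\le\theta<1$.

For objective (i), a method called Optimistic Sweeping (OS) is introduced. It uses neither $\varepsilon$ nor $d$. When $n\ge2$ and $d>1/r$, it certifies accuracy $\varepsilon$ and samples within $\varepsilon$ of every global maximizer in $O(\Psi)$ steps (Theorem 2). In the other cases an additive term $O(\tau^{-1}\log^2(1/\varepsilon))$ suffices.

For objective (ii), it is shown for $d>0$ that every strategy, even a randomized one, needs $\Omega(\Psi)$ steps in the worst case to find a single $\varepsilon$-optimal point (Theorem 3). A factor $\log^3(1/\varepsilon)$ is lost only when $d=d_c<n$. Inertia therefore creates a transition at $d_c$. Below it, stopping at every target is minimax optimal. Above it and for $\tau\ll\varepsilon^{1/r}$, the robot gains by sweeping through regions that it has already ruled out.

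For objective (iii), suppose that the Lipschitz bound has slack and that the robot may leave the search space. A variant of OS is then within $O(\log(1/\varepsilon))$ of a robot that knows the objective, on every such objective (Theorem 4). For $n,r\ge2$ and small $\tau$, no strategy achieves a factor of smaller order (Theorem 5).

All results assume exact samples and a search space that is a connected finite union of convex bodies. This covers nonconvex polyhedra, but is narrower than the compact connected sets of [1].

### Related work

The upper bound used here goes back to Piyavskii [2] and Shubert [3], and the analysis by near-optimality dimension is presented in [4]. When moving is free, the cost of certified optimization is known on each instance with slack in the Lipschitz bound. Bachoc et al. [5] determined it up to a logarithm, which Zhao [6] removed. Metric movement costs are studied in [7,8]. The pattern of eliminating candidates in batches and touring each batch is taken from Chen and Al Kontar [8]. For $r=1$, Theorem 2 is essentially a combination of that pattern with [4], so the main contribution concerns $r\ge2$. The path-aware method of [9] accommodates more general dynamics, but has no convergence guarantee.

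Tours of prescribed points by dynamic vehicles are analyzed in [10,11], and [12] counts the random points that a smooth curve can pass through. In the present problem, the targets must be discovered, may be missed by $\varepsilon$, and count only at sampling instants.

The lower bound builds on the random sets of Shmerkin and Suomala [13]. Their construction alternates between keeping all subcubes and keeping a random one, and bounds intersections with curves by concentration over a net. They also suggest the threshold $3/2$ for planar convex curves, which equals $d_c$ for $n=r=2$. The additions here handle sampled trajectories that can change speed and revisit cubes, and avoid logarithmic losses through a deletion step.

Section 2 gives the setting and Section 3 the method. Sections 4 and 5 establish convergence and the optimal rate. Section 6 treats objective (iii), and Section 7 concludes.

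## 2. Background and preliminaries

### 2.1. Optimistic optimization

**Assumption 1** (*Search space and smoothness*). The set $X\subset[0,1]^n$ is connected and is a union of compact convex sets $G_1,\dots,G_q$ with nonempty interiors. The objective $f:X\to\mathbb R$ is 1-Lipschitz in the Euclidean norm.

Other domain sizes, Lipschitz bounds and control bounds reduce to this case by rescaling. Write $f^*$ for the maximum, $X^*$ for the set of maximizers, and $X_s:=\{x\in X: f(x)\ge f^*-s\}$. Closed balls are denoted by $\mathbb B(x,s)$.

If $S_k\subset X$ is the set of points sampled up to step $k$, define

$$
f_k^*:=\max_{y\in S_k}f(y),\qquad B_k(x):=\min_{y\in S_k}\,[f(y)+\|x-y\|],\qquad \Delta_k:=\max_X B_k-f_k^*.
$$

Since $B_k\ge f$, the observable quantity $\Delta_k$ bounds the loss $f^*-f_k^*$. Accuracy $\varepsilon$ is *certified* when $\Delta_k\le\varepsilon$.

**Definition 1.** For $d\in[0,n]$ and $K\ge1$, the class $\mathcal F(d,K)$ contains the 1-Lipschitz functions for which, for every $s\in(0,1]$, the set $X_s$ can be covered by at most $Ks^{-d}$ balls of radius $s$.

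This is the covering form of the near-optimality condition in [4].

### 2.2. Path-aware optimization with inertia

**Assumption 2** (*Dynamics*). For an integer $r\ge1$, the position obeys $x^{(r)}=u$ with $\|u\|\le1$. The robot starts at $x_0\in X$ at rest, meaning that the derivatives of orders $1,\dots,r-1$ vanish. The control is constant between the sampling instants $k\tau$, where $\tau\in(0,1]$. At step $k$, the robot observes $f$ at $x_k:=x(k\tau)$ if $x_k\in X$, and observes nothing otherwise.

A *strategy* chooses each control from past observations and possibly a random seed. Computation is not counted. The robot is allowed to leave $X$, which strengthens the lower bounds; OS itself never does so.

A path is *admissible* if it is $C^{r-1}$ and its derivative of order $r-1$ is 1-Lipschitz. Every robot trajectory is admissible. The symbols $\lesssim$, $\asymp$, $C$ and $c$ involve positive constants that depend only on $X$, $r$, $d$ and, in Section 6, a parameter $\lambda$.

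## 3. The OS algorithm

The method is built from straight moves.

**Lemma 1.** *Let $h\in(0,\infty]$. A segment of length $D$ can be traversed from rest to rest in at most $r(1+D/h+2D^{1/r}/\tau)$ steps, with consecutive samples at most $h$ apart.*

**Proof.** Let $\sigma$ be the distribution function of a sum of $r$ independent uniform variables on $[0,1]$. It is $C^{r-1}$, rises from 0 to 1 on $[0,r]$, and satisfies $0\le\sigma'\le1$. On $(i,i+1)$, its $r$-th derivative equals $(-1)^i\binom{r-1}{i}$.

For distinct endpoints $a,b$, take $\nu=\lceil\max\{D/h,\,2D^{1/r}/\tau\}\rceil$ and $x(t)=a+(b-a)\sigma(t/(\nu\tau))$. The control is constant on each step and has norm at most $2^{r-1}D/(\nu\tau)^r\le1$. There are $r\nu$ steps, each of length at most $D/\nu\le h$. □

A *sweep* of a set $A\subset X$ has two parameters: a resolution $h=2^{-j}$ and a cell side $s=2^{-i}\ge h$. It processes each convex piece $G$ as follows.

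1. List the closed dyadic cubes of side $s$ that meet $A\cap G$, in depth-first order of the dyadic tree.
2. Cut each listed cube into $(s/h)^{n-1}$ closed columns of size $s\times h\times\dots\times h$.
3. For each column that meets $G$, choose two points of the intersection with the smallest and the largest first coordinate. Traverse the segment between them with sample spacing at most $h$.

Successive segments are joined by straight moves with no restriction on spacing. Different pieces are joined by polygonal paths in $X$ with at most $q$ legs.

A sweep stays in $X$. Every point of $A$ differs from some sample by at most $h$ in each coordinate, so

$$
\text{every point of } A \text{ is within } \sqrt n\,h \text{ of a sample in } X. \tag{2}
$$

**Algorithm 1 (OS).** Set $A_0=X$. In phase $j=0,1,2,\dots$:

1. Set $h_j=2^{-j}$, and plan the sweeps of $A_j$ with resolution $h_j$ and cell sides $1,\frac12,\dots,h_j$.
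2. Execute the sweep with the fewest steps.
3. At its last step $k$, set $A_{j+1}=\{x\in X:B_k(x)\ge f_k^*\}$.

The variant OS\* executes instead a shortest control sequence that achieves (2) for $A_j$ and $h_j$ and ends at rest in $X$. It may leave $X$, and no efficient way of computing it is claimed. Sweeps are among its candidates, so Theorems 1 and 2 also hold for OS\*.

## 4. Convergence guarantees

**Theorem 1** (*Convergence to all maxima*). *For every $j$,*

$$
X^*\subset A_{j+1}\subset A_j\subset X_{6\sqrt n\,h_j}. \tag{3}
$$

*At the end of phase $j$, one has $\Delta_k\le\sqrt n\,h_j$, and every global maximizer is within $\sqrt n\,h_j$ of a sample.*

**Proof.** A maximizer $x^*$ satisfies $B_k(x^*)\ge f^*\ge f_k^*$, so it lies in every $A_j$ and (2) applies to it. The sets are nested because $B_k$ decreases and $f_k^*$ increases with $k$.

Let $k$ be the last step of phase $j$. Outside $A_j$, one has $B_k<f_k^*$. For $x\in A_j$, the sample $y$ provided by (2) gives $B_k(x)\le f(y)+\sqrt n\,h_j$. Hence $\Delta_k\le\sqrt n\,h_j$. If $x\in A_{j+1}$, then also

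$$
f^*-\sqrt n\,h_j\le f_k^*\le B_k(x)\le f(x)+2\sqrt n\,h_j .
$$

Thus $A_{j+1}\subset X_{6\sqrt n\,h_{j+1}}$. Finally, $A_0=X=X_{\sqrt n}$. □

**Remark 1.** Keeping the points with $B_k(x)=f_k^*$ matters. Take $X=[0,1]$, $r=\tau=1$, $x_0=\frac12$ and $f(x)=\max\{-|x-\frac14|,\ \min\{0,x-\frac34\}\}$. FTW next samples $0$ and $1$. From then on, $B_k\le0$ on $[0,\frac34]$, while $B_k>0$ at every unsampled point of $(\frac34,1)$. FTW therefore never approaches the maximizer $\frac14$. The assertion about all optima in [1, Theorem 5] needs an additional hypothesis, and no result of [1] is used in the proofs here.

## 5. Convergence rate

### 5.1. Rate of OS

Sweeping $s^{-d}$ cells of side $s$ at resolution $\varepsilon$ takes a number of steps of order

$$
\Gamma_\varepsilon(s):=s^{-d}\Big(\frac s\varepsilon\Big)^{n-1}\Big(\frac s\varepsilon+\frac{s^{1/r}}\tau\Big)=\varepsilon^{-n}s^{n-d}+\tau^{-1}\varepsilon^{1-n}s^{d_c-d}. \tag{4}
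$$

If $d\le d_c$, put $s_*=\varepsilon$. Otherwise, let $s_*$ be the point of $[\varepsilon,1]$ nearest to $\bar s:=(\varepsilon/\tau)^{r/(r-1)}$. Set $\gamma:=\min\{|d-d_c|,\,n-d\}$.

**Lemma 2.** *For $0<\varepsilon\le s\le1$,*

$$
\Gamma_\varepsilon(s_*)\asymp\Psi(\varepsilon,\tau),\qquad \Gamma_\varepsilon(s)\ge\tfrac12\,\Gamma_\varepsilon(s_*)\max\{s/s_*,\,s_*/s\}^{\gamma}.
$$

**Proof.** If $d\le d_c$, then $\Gamma_\varepsilon(\varepsilon)=\Psi$, and both powers of $s$ in (4) have exponent at least $\gamma$.

If $d>d_c$, the first term of (4) is nondecreasing, the second is decreasing, and they agree at $\bar s$. When $s>s_*$, the first term is the larger one at $s_*$. When $s<s_*$, the second is. This proves the inequality.

The three terms of (1) are the first term of (4) at $\varepsilon$, the common value at $\bar s$, and the second term at $1$. Each is at most $\Gamma_\varepsilon(s_*)$, and $\Gamma_\varepsilon(s_*)$ is at most twice one of them. □

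**Theorem 2** (*Convergence rate of OS*). *Let $f\in\mathcal F(d,K)$ and $\varepsilon\in(0,\frac12]$. If $n\ge2$ and $d>1/r$, then after at most*

$$
CK\,\Psi(\varepsilon,\tau)
$$

*steps, $\Delta_k\le\varepsilon$ and every global maximizer is within $\varepsilon$ of a sample. In the remaining cases, the same holds after $CK[\Psi(\varepsilon,\tau)+\tau^{-1}\log^2(1/\varepsilon)]$ steps.*

**Proof.** Fix a phase $j$ and write $h=h_j$. For $l\le j$, (3) gives $A_j\subset X_{6\sqrt n\,2^{-l}}$. By Definition 1, at most $CK2^{ld}$ dyadic cubes of side $2^{-l}$ meet $A_j$. (This is trivial when $6\sqrt n\,2^{-l}>1$.)

Consider the sweep with $s=2^{-i}$. It has at most $CKs^{-d}(s/h)^{n-1}$ segments. By Lemma 1, each segment and each transfer inside a cell costs at most $C(s/h+s^{1/r}/\tau)$ steps. These moves cost $CK\Gamma_h(s)$ in total.

In depth-first order, each dyadic cube is the smallest common ancestor of fewer than $2^n$ consecutive pairs of cells in a given piece. If its side is $2^{-l}$, the corresponding transfers cost at most $C(1+2^{-l/r}/\tau)$ steps each. The transfers between cells and between pieces therefore cost at most

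$$
CKs^{-d}+CK\tau^{-1}\sum_{l=0}^i2^{l(d-1/r)}.
$$

For $d>1/r$ this is at most $CK\Gamma_h(s)$. Otherwise it is at most $CK[\Gamma_h(s)+(j+1)/\tau]$.

Choose $s$ within a factor two of the value $s_*$ for resolution $h$. By Lemma 2, phase $j$ takes at most $CK\Psi(h_j,\tau)$ steps, plus $CK(j+1)/\tau$ when $d\le1/r$.

By Theorem 1, it suffices to complete the first phase with $\sqrt n\,h_j\le\varepsilon$. Every term of (1) with a negative power of $h_j$ sums geometrically over the phases. When $n\ge2$ and $d>1/r$, all terms are of this kind. Any other term is at most $1/\tau$ per phase, and there are $O(\log(1/\varepsilon))$ phases. □

**Remark 2.** Intermediate cell sizes can give a polynomial gain. For $n=r=2$, $d=7/4$ and $\tau=\varepsilon^{3/4}$, both $\Gamma_\varepsilon(\varepsilon)$ and $\Gamma_\varepsilon(1)$ have order $\varepsilon^{-2}$, whereas $\Psi\asymp\varepsilon^{-15/8}$.

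### 5.2. Properties of admissible paths

The next two lemmas are used in both lower bounds. The first relies on the Prouhet–Thue–Morse sign pattern.

**Lemma 3.** *An $N$-step trajectory starting at rest extends to a $2^rN$-step trajectory that ends at rest at its starting point.*

**Proof.** Let $u_0$ be the control, of duration $T$, and let $u_{i+1}$ be $u_i$ followed by $-u_i$. For a polynomial $P$,

$$
\int u_{i+1}P=\int u_i(t)\,[P(t)-P(t+2^iT)]\,dt,
$$

and the bracket has lower degree than $P$. By induction, $u_r$ is orthogonal to all polynomials of degree less than $r$. Taylor's formula with integral remainder then shows that the final state equals the initial one. □

**Lemma 4.** *Let $x$ be admissible on an interval $I$, and let $a\ge1$. The constants $C_a$ below depend only on $a,n,r$.*

*(a) If $|I|\le\rho^{1/r}$, the length traveled inside a Borel set of diameter at most $a\rho$ is at most $C_a\rho$.*

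*(b) Let $|I|^r\ge\rho_1\ge\dots\ge\rho_r>0$, and let $t_1<\dots<t_r$ lie in $I$. Suppose that $\|x(t_j)-z\|\le a\rho_j$ for all $j$, and that $t_{j+1}-t_j\ge\rho_j^{1/r}/a$ for $j<r$. Then $\|(x-z)^{(i)}\|\le C_a|I|^{r-i}$ on $I$ for $0\le i<r$.*

**Proof.** (a) Let $P$ be the Taylor polynomial of degree $r-1$ at the left end of $I$. Then $\|x-P\|\le\rho$ and $\int_I\|\dot x-\dot P\|\le\rho$. While $x$ is in the set, each coordinate of $P$ lies in an interval of length $(a+2)\rho$. Each coordinate has at most $r$ monotone pieces, so the length is at most $nr(a+2)\rho+\rho$.

(b) For $l\ne j$, one has $|t_j-t_l|\ge\rho_j^{1/r}/a$. The divided difference of $x-z$ at $t_1,\dots,t_{i+1}$ therefore has norm at most

$$
\sum_{j\le i+1}a^{i+1}\rho_j^{1-i/r}\le ra^r|I|^{r-i}.
$$

By the mean value theorem for divided differences, each coordinate of $(x-z)^{(i)}$ is at most $C_a|I|^{r-i}$ in absolute value somewhere in $I$. Integrating successively from $\|x^{(r)}\|\le1$ gives the bounds everywhere in $I$. □

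### 5.3. A matching lower bound

The aim is to construct a set of about $\varepsilon^{-d}$ targets that no trajectory can visit quickly. Until the proof of Theorem 3, assume $\tau\le\varepsilon^{1/r}$.

Give sample $k$ the *weight*

$$
\omega_k:=\min\{1,\ \|x_{k+1}-x_k\|/\varepsilon\},
$$

so that lingering at a target earns little. The weight given to a set is the total weight of the samples in it. A *loop* is a periodic admissible path whose period is a multiple of $\tau$. For a loop and a family $\mathcal Q$ of cubes, let $W(\mathcal Q)$ be the long-run weight per step given to their union.

For $\rho\in[\varepsilon,1]$, define

$$
\ell:=\lfloor\rho^{1/r}/\tau\rfloor,\qquad \mu:=\min\{\ell,\rho/\varepsilon\},\qquad \beta(\rho):=\min\{1,\tau\rho^{1-1/r}/\varepsilon\}.
$$

Then $\ell\ge1$ and $\mu/\ell\le2\beta(\rho)$. Call $\ell$ consecutive steps a *block*.

The quantity $\varepsilon\omega_k$ is at most the length traveled during step $k$ within distance $\varepsilon$ of $x_k$. Together with $\omega_k\le1$, Lemma 4(a) shows that

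$$
\text{a cube of side }\rho\text{ receives weight at most }C_1\mu\text{ in one block.} \tag{5}
$$

Given $\eta\in(0,\frac12]$, the *children* of a cube of side $\rho$ are its $2^n$ half-size subcubes, each shrunk about its center to side $(1-\eta)\rho/2$. All cubes are closed and axis-parallel.

**Lemma 5** (*Thinning*). *Let $\mathcal Q$ be a finite family of disjoint cubes of side $\rho\in[\varepsilon,1]$. There is a family $\mathcal Q'$, consisting of at most one child of each cube, such that $|\mathcal Q'|\ge(1-\eta)|\mathcal Q|$ and every loop satisfies*

$$
W(\mathcal Q')\le(1+\eta)2^{-n}W(\mathcal Q)+C\eta^{-2}\beta(\rho). \tag{6}
$$

**Proof.** Measure space in units of $\rho$ and time in units of $\ell\tau$. Admissible paths remain admissible, since $(\ell\tau)^r\le\rho$. Cubes and blocks now have unit size, and $\omega_k=\min\{1,(\rho/\varepsilon)\|x_{k+1}-x_k\|\}$.

*Step 1: cutting a loop into runs.* For an integer $p\ge1$, a *$p$-run* is an admissible path on $[0,p]$, sampled at the times $k/\ell<p$, with two properties:

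- its initial derivatives of orders $1,\dots,r-1$ have norm at most $2^p$;
- it gives weight at most $C_2\mu$ to each cube of $\mathcal Q$.

For a suitable constant $C_2$, every loop splits into consecutive runs. Indeed, at the start of a run, choose the least $p\ge1$ with the first property. Suppose that some cube is sampled in at least $2r$ of the next $p$ blocks. Then it is visited at $r$ times that are at least one unit apart, and Lemma 4(b) bounds the initial derivatives by $Cp^r$. Minimality of $p$ forces $2^{p-1}\le Cp^r$, so $p$ is bounded by a constant. In either case, each cube is sampled in a bounded number of blocks, and (5) gives the second property.

*Step 2: nets of runs.* Put $\delta=\eta/10$. Among the $p$-runs that meet a cube of $\mathcal Q$, choose a maximal family $\mathcal N_p$ with pairwise uniform distances greater than $\delta$. The claim is that

$$
\text{at most } e^{C_3p/\eta}\text{ members of }\mathcal N_p\text{ meet any given cube.} \tag{7}
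$$

Write a run that meets the cube as $P+e$, where $P$ is its Taylor polynomial of degree $r-1$ at 0. The point $P(0)$ is within $C2^pp^r$ of the cube, and the other coefficients are at most $2^p$ in norm. These polynomials can be covered by $(C2^pp^{2r}/\delta)^{nr}$ uniform balls of radius $\delta/4$ on $[0,p]$.

The remainders are covered by the theorem of Kolmogorov and Tikhomirov [14]. It gives a cover of the admissible paths on $[0,1]$ with zero initial data by $\exp(C\xi^{-1/r})$ uniform balls of any radius $\xi\le1$. Applied to $t\mapsto p^{-r}e(pt)$ with $\xi=\delta/(4p^r)$, it covers the remainders by $\exp(Cp\delta^{-1/r})$ balls of radius $\delta/4$. The sum of a ball from each cover contains at most one member of $\mathcal N_p$, which proves (7).

*Step 3: random choice and deletion.* For a child $R$, let $R^+$ be its closed $\delta$-neighborhood. These enlarged children are disjoint, and the $\delta$-neighborhood of $R^+$ lies in the parent cube.

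Choose one child $R_Q$ of each $Q\in\mathcal Q$, uniformly and independently. For $y\in\mathcal N_p$, let $Y_y$ be the weight that $y$ gives to $\bigcup_QR_Q^+$. This is a sum of independent variables in $[0,b]$, where $b=C_2\mu$. Convexity of the exponential and $e^\eta-1\le\eta(1+\eta)$ give

$$
\mathbb E\,e^{\eta Y_y/b}\le e^{\eta(1+\eta)\mathbb EY_y/b}.
$$

Call $y$ *bad* if

$$
Y_y>(1+\eta)\,\mathbb EY_y+(C_3+2)\,bp/\eta^2 .
$$

By Markov's inequality, this has probability at most $e^{-(C_3+2)p/\eta}$. By (7), a given cube is met by a bad member of some $\mathcal N_p$ with probability at most $\sum_{p\ge1}e^{-2p/\eta}\le\eta$.

Fix an outcome in which at most a fraction $\eta$ of the cubes are met by bad paths. Let $\mathcal Q'$ consist of the children $R_Q$ of the remaining cubes.

*Step 4: passing to all runs.* Let $x$ be a $p$-run with a sample in a cube of $\mathcal Q'$, and choose $y\in\mathcal N_p$ within distance $\delta$ of $x$. Then $y$ meets the parent of that cube, so $y$ is not bad.

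Lemma 4(a), applied to the admissible path $(x-y)/2$, gives $\int\|\dot x-\dot y\|\le C$ on each block. Hence the sum of $|\omega_k(x)-\omega_k(y)|$ over a block is at most $C\rho/\varepsilon$. It is also at most $\ell$, so the sum over the run is at most $C\mu p$.

Let $w(\cdot)$ denote the weight given by $x$. If $x_k\in R_Q$, then $y_k\in R_Q^+$. If $y_k$ lies in any enlarged child, then $x_k$ lies in its parent. Therefore

$$
w(\mathcal Q')\le Y_y+C\mu p,\qquad \mathbb EY_y\le2^{-n}\,[w(\mathcal Q)+C\mu p].
$$

Since $y$ is not bad,

$$
w(\mathcal Q')\le(1+\eta)2^{-n}w(\mathcal Q)+C\eta^{-2}\mu p.
$$

This inequality is trivial for runs with no sample in $\mathcal Q'$. A $p$-run has $p\ell$ steps, so averaging over the runs of a loop gives (6). □

**Theorem 3** (*Minimax lower bound*). *Let $d\in(0,n]$. There are constants $K_0,c,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$, every $\tau\in(0,1]$ and every strategy, some $f\in\mathcal F(d,K_0)$ with a unique maximizer satisfies*

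$$
\mathbb P(f^*-f_N^*>\varepsilon)\ge\tfrac12\qquad\text{for all }N\le c\,\Psi(\varepsilon,\tau)/\kappa.
$$

*Here $\kappa=\log^3(1/\varepsilon)$ if $d=d_c<n$, and $\kappa=1$ otherwise.*

**Proof.** Suppose first that $\tau\le\varepsilon^{1/r}$.

*Construction of the targets.* Let $\mathcal Q_0$ consist of one fixed cube in $X$, of side $\rho_0$. Let $J$ be the largest integer with $\rho_02^{-J}\ge16\varepsilon$, and put $j_*=\lfloor\log_2(1/s_*)\rfloor$. Set

$$
\eta_j=\frac1{2J}\quad\text{if }d=d_c<n,\qquad \eta_j=\frac1{8(1+|j-j_*|)^2}\quad\text{otherwise}.
$$

In both cases $\sum_{j<J}\eta_j\le\frac12$.

For $j<J$, form children using $\eta_j$. If $\lfloor(j+1)d/n\rfloor>\lfloor jd/n\rfloor$, let $\mathcal Q_{j+1}$ contain all children of $\mathcal Q_j$. Otherwise, call $j$ a *thinning level* and obtain $\mathcal Q_{j+1}$ from Lemma 5. Since $\prod_j(1-\eta_j)\ge\frac12$, the common side $\rho_j$ of the cubes and their number satisfy

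$$
\rho_02^{-j-1}\le\rho_j\le\rho_02^{-j},\qquad |\mathcal Q_j|\asymp2^{jd}. \tag{8}
$$

Let $Z$ be the set of centers of $\mathcal Q_J$. Then $|Z|\asymp\varepsilon^{-d}$, and the cube centered at $z\in Z$ contains $\mathbb B(z,4\varepsilon)$.

*Weight collected by a loop.* Keeping all children cannot increase $W$. The number of thinning levels between $j$ and $J$ is $(J-j)(1-d/n)+O(1)$, and $\prod_j(1+\eta_j)\le2$. Iterating (6), and using (5) for $\mathcal Q_0$, gives

$$
W(\mathcal Q_J)\lesssim(\varepsilon/\rho_0)^{n-d}\beta(\rho_0)+\sum_{j\text{ thinning}}\eta_j^{-2}(\varepsilon/\rho_j)^{n-d}\beta(\rho_j).
$$

By (4), $(\varepsilon/\rho)^{n-d}\beta(\rho)\asymp\varepsilon^{-d}/\Gamma_\varepsilon(\rho)$. Lemma 2 now yields

$$
W(\mathcal Q_J)\lesssim\frac{|Z|}{\Psi}\Big(1+\sum_{j\text{ thinning}}\eta_j^{-2}\,2^{-\gamma|j-j_*|}\Big)\lesssim\frac{\kappa|Z|}{\Psi}. \tag{9}
$$

For the last inequality there are three cases. If $d=n$, there are no thinning levels. If $d<n$ and $d\ne d_c$, then $\gamma>0$ and the sum is bounded. If $d=d_c<n$, the sum is at most $4J^3$.

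*Targets visited in $N$ steps.* Say that $z\in Z$ is *hit* if a sample lies in $\mathbb B(z,2\varepsilon)$. By Lemma 3, an $N$-step trajectory extends to a loop with a period of $2^rN$ steps.

Suppose that $z$ is hit and that its cube does not contain $x_0$. The loop must leave this cube before returning to $x_0$. The increments from the hit up to the first sample outside the cube have total length at least $2\varepsilon$, so the cube receives weight at least 1 per period. At most one cube contains $x_0$. By (9),

$$
\#\{\text{targets hit}\}\le1+2^rN\,W(\mathcal Q_J)\le1+CN\kappa|Z|/\Psi. \tag{10}
$$

If instead $\tau>\varepsilon^{1/r}$, use the set $Z$ constructed for the period $\varepsilon^{1/r}$. In this case $s_*=\varepsilon$ and $\Psi\asymp\varepsilon^{-d}\asymp|Z|$. Each sample hits at most one target, so the final bound in (10) still holds.

For small enough $c$ and $\varepsilon_0$, every trajectory of $N=\lfloor c\Psi/\kappa\rfloor$ steps therefore hits at most half of the targets.

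*The objectives.* Define

$$
f_0(x)=-(\operatorname{dist}(x,Z)-2\varepsilon)_+,\qquad f_z(x)=\max\{f_0(x),\,2\varepsilon-\|x-z\|\}\quad(z\in Z).
$$

The function $f_z$ is 1-Lipschitz, has its unique maximum $2\varepsilon$ at $z$, and equals $f_0\le0$ outside $\mathbb B(z,2\varepsilon)$.

For $s<2\varepsilon$, its set $X_s$ is $\mathbb B(z,s)$. For $2\varepsilon\le s\le1$, this set lies within distance $s$ of $Z$. By (8), with $\rho_j\asymp s$, it is then covered by $Cs^{-d}$ balls of radius $s$. Hence $f_z\in\mathcal F(d,K_0)$ for a constant $K_0$.

For any fixed seed, the trajectories on $f_0$ and $f_z$ agree until $z$ is hit. Averaging over $z$ and the seed shows that some $z$ is missed during the first $N$ steps on $f_0$ with probability at least $\frac12$. On that event, the loss on $f_z$ is at least $2\varepsilon$. □

**Remark 3.** For fixed $K\ge K_0$, $n\ge2$ and $d>1/r$, Theorems 2 and 3 show that the minimax number of steps on $\mathcal F(d,K)$ has order $\Psi$, unless $d=d_c<n$. When $\tau\le\varepsilon$, the corresponding time is

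$$
\tau\Psi\asymp\varepsilon^{-\min\{d-1/r,\ n-1\}}.
$$

The proof of Theorem 3 does not use the piecewise constancy of the control, so faster actuation would not improve this rate.

## 6. Comparison with a robot that knows the objective

For a strategy, let $N(f,\varepsilon)$ be the first step with $\Delta_k\le\varepsilon$. Let $N^*(f,\varepsilon)$ be the smallest such step over all control sequences, which may be chosen with full knowledge of $f$.

In this section $f$ is $\lambda$-Lipschitz for a fixed $\lambda\in(0,1)$, while $B_k$ still uses the constant 1. This is the slack assumption of [5,6]. If $\Delta_k\le\varepsilon$, every $x\in X$ has a sample $y$ with $f(y)+\|x-y\|\le f^*+\varepsilon$, and therefore

$$
(1-\lambda)\|x-y\|\le f^*-f(x)+\varepsilon. \tag{11}
$$

**Theorem 4** (*Guarantee on each objective*). *There are $C,\varepsilon_0>0$ such that, for every $\lambda$-Lipschitz $f$, every $\tau\in(0,1]$ and every $\varepsilon\in(0,\varepsilon_0]$, OS\* satisfies*

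$$
N(f,\varepsilon)\le C\log(1/\varepsilon)\,N^*(f,\varepsilon).
$$

**Proof.** Fix a trajectory that certifies accuracy $\varepsilon$ in $N^*$ steps. Its samples lie within $\delta:=(N^*\tau)^r$ of $x_0$. Evaluating $B_k$ at a point of $X$ farthest from $x_0$ gives $\varepsilon\ge\frac12\operatorname{diam}X-3\delta$. Thus $N^*\gtrsim1/\tau$ when $\varepsilon_0$ is small.

Only $O(\log(1/\varepsilon))$ phases are needed, and each has $h_j\gtrsim\varepsilon$. By (3) and (11), every $x\in A_j$ is within $Ch_j$ of a sample of the fixed trajectory. Moreover, $X\cap\mathbb B(x,h_j)$ contains a ball of radius $ch_j$, as is seen by shrinking a convex piece towards $x$.

Let $V$ be a $ch_j$-net of $\mathbb B(0,(C+1)h_j)$ of bounded size. The translates of the fixed trajectory by the vectors of $V$ together achieve (2) for $A_j$. By Lemmas 1 and 3, the robot can execute them one after another and return to rest at $x_0$ in $O(N^*+1/\tau)=O(N^*)$ steps. Phase $j$ of OS\* is no longer than this plan. □

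The logarithm is necessary because a fast robot cannot react in time to what it learns near a peak.

**Theorem 5** (*The logarithmic factor is unavoidable with inertia*). *Let $n\ge2$ and $r\ge2$. There are $c,\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$ and all sufficiently small $\tau$ (depending on $\varepsilon$), every strategy has a $\lambda$-Lipschitz objective $f$ with*

$$
\mathbb E\,N(f,\varepsilon)\ge c\log(1/\varepsilon)\,N^*(f,\varepsilon).
$$

**Proof.** *Step 1: a random objective.* Put $g=\lceil\varepsilon^{-1/(2r)}\rceil$. Let $\Lambda_0$ be the set of points of $g^{-1}\mathbb Z^n$ in a fixed closed ball in the interior of $X$, so that $|\Lambda_0|\asymp g^n$. Let $\rho_l=g^{-r}b^{-l}$, where the constant $b\ge4$ is chosen in Step 3.

Independently for each $z_0\in\Lambda_0$, draw $z_{l+1}$ uniformly from $\mathbb B(z_l,\rho_l/4)$ for $l=0,1,\dots$. The balls $\mathbb B_l:=\mathbb B(z_l,\rho_l)$ satisfy $\mathbb B_{l+1}\subset\mathbb B(z_l,\rho_l/2)$ and shrink to a point $z_\infty$. For small $\varepsilon$, the balls $\mathbb B_0$ of different grid points are at least $1/(2g)$ apart.

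Let $D_l(x)$ be the distance from $x$ to the set of all centers $z_l$, and define

$$
f=-\lambda\Big[(D_0-\rho_0)_++\sum_{l\ge0}\min\{(D_l-\rho_l/2)_+,\ \rho_l/2\}\Big].
$$

The terms are 1-Lipschitz and vary on disjoint regions, so $f$ is $\lambda$-Lipschitz. Its maximum is $0$, attained exactly at the points $z_\infty$.

On $\mathbb B_l\setminus\mathbb B_{l+1}$ the bracket is at least $\rho_{l+1}/2$, and outside all balls $\mathbb B_0$ it is at least $D_0/2$. Consequently,

$$
f^*-f(x)\ge2\alpha\operatorname{dist}(x,X^*),\qquad\alpha:=\lambda/(8b). \tag{12}
$$

*Step 2: a robot that knows $f$ needs time $O(g^{n-1})$.* It suffices to sample within $\alpha\operatorname{dist}(x,X^*)+\varepsilon/3$ of every $x\in X$. Indeed, (12) then gives $B_k\le f^*+2\varepsilon/3$ and $f_k^*\ge f^*-\varepsilon/3$.

A sweep of $X$ with cell side 1 and resolution of order $\alpha/g$ handles all points at distance at least $1/(8g)$ from $X^*$. By Lemma 1, it takes time $O(g^{n-1})$ when $\tau\le1/g$.

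For the other points, fix finitely many integer vectors whose directions are $\alpha$-dense in the unit sphere. Through each $z_\infty$, take the centered segments of half-length $1/(8g)$ in these directions. It suffices to sample within $\varepsilon/3$ of every point of these segments.

For each direction, $\Lambda_0$ lies on $O(g^{n-1})$ parallel lines. Traverse their parts in $[0,1]^n$, and the transfers between them, using the profile $\sigma$ of Lemma 1 and constant time per move. Let $\chi$ be a smooth function equal to 1 on $\mathbb B(0,\frac18)$ and supported in $\mathbb B(0,\frac14)$, and put

$$
H(x)=x+\sum_{z_0\in\Lambda_0}(z_\infty-z_0)\,\chi(g(x-z_0)).
$$

Since $\|z_\infty-z_0\|\le g^{-r}$, the derivatives of $H$ of orders $1,\dots,r$ are bounded by a constant. The image of the traversal under $H$ contains all the required segments. After slowing by a constant factor, it is admissible, starts at rest, and has bounded speed and duration $T_0=O(g^{n-1})$.

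Replacing its control by the average over each step changes the position by at most $2\tau T_0^{r-1}$. The segments lie a fixed distance inside $X$. For sufficiently small $\tau$, every realization therefore satisfies

$$
\tau N^*(f,\varepsilon)\lesssim g^{n-1}. \tag{13}
$$

*Step 3: each level causes a delay with probability at least $\frac12$.* Fix a strategy and let $T=\tau N(f,\varepsilon)$. Expectations now include the random objective, and one may assume $\mathbb ET<\infty$.

Let $L$ be the largest integer with $\rho_L\ge2\varepsilon/(1-\lambda)$. Since $\rho_0\asymp\sqrt\varepsilon$, one has $L\asymp\log(1/\varepsilon)$. By (11), the robot enters every ball $\mathbb B_L$ by time $T$.

For a given $z_0$, let $t_l$ be the first time at which the continuous path enters $\mathbb B_l$. For $l<L$, call the pair $(z_0,l)$ *delayed* if $t_{l+1}-t_l>\rho_{l+1}^{1/r}$.

Condition on the seed, on the centers belonging to other grid points, and on $z_1,\dots,z_l$. The later centers affect $f$ only inside $\mathbb B_l$. Hence $t_l$ and the Taylor polynomial $P$ of degree $r-1$ of the path at $t_l$ are determined, while $z_{l+1}$ is still uniform in $\mathbb B(z_l,\rho_l/4)$.

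If the pair is not delayed, then $z_{l+1}$ lies within $2\rho_{l+1}$ of the curve $P$. Inside the cube of side $2\rho_l$ centered at $z_l$, this polynomial curve consists of $O(1)$ arcs of total length $O(\rho_l)$. Their $2\rho_{l+1}$-neighborhood has volume $O(\rho_l\rho_{l+1}^{n-1})$. The conditional probability of no delay is thus at most $Cb^{1-n}$, with $C$ independent of $b$. Choose $b$ so that this is at most $\frac12$. The expected number of delayed pairs is then at least $|\Lambda_0|L/2$.

*Step 4: delays take time.* Cut $[0,T]$ into at most $1+T/w$ windows of length at most $w=c_1g^{-1/r}$, extending the last to length $w$ if needed. Assign each delayed pair to the window containing $t_l$.

Suppose that a window holds $r$ delayed pairs of the same grid point. Apply Lemma 4(b) with $z=z_\infty$, $a=b$ and the corresponding radii; its hypothesis $\rho_0\le w^r$ holds for small $\varepsilon$. The robot stays within $Cw^r$ of $z_\infty$ throughout the window. For a small constant $c_1$, this distance is less than $1/(4g)$. The window then involves no other grid point and holds at most $L$ delayed pairs.

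Any other window holds fewer than $r$ delayed pairs for each ball $\mathbb B_0$ that it visits. Each passage between two such balls includes a length of at least $1/(2g)$ within distance 1 of $X$. By Lemma 4(a), the total length traveled in that region up to time $T$ is $O(1+T)$. The number of delayed pairs is therefore at most

$$
C\,[L(1+T/w)+g(1+T)]\lesssim g(1+T),
$$

because $Lg^{1/r}\lesssim g$ for $r\ge2$.

Taking expectations and using Step 3 gives $\mathbb ET\gtrsim g^{n-1}L$. Some realization of $f$ satisfies this bound with the expectation taken over the seed alone. Comparison with (13) completes the proof. □

## 7. Conclusions

This work extended the convergence rate of path-aware optimization from first-order motion to integrator dynamics of any order, counting all travel from the first step and approaching every global maximizer. For $n\ge2$ and $d>1/r$, the rate is minimax optimal up to constants, except for a $\log^3(1/\varepsilon)$ gap at $d=d_c<n$. With slack in the Lipschitz bound, freedom to leave the search space, $n,r\ge2$ and sufficiently fast sampling, the optimal ratio to a robot that knows the objective has order $\log(1/\varepsilon)$. Closing the gap at the critical dimension remains open, as do sharp rates for inertial robots when $n=1$ or $d\le1/r$, and extensions to noisy samples and nonholonomic vehicles.
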